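\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A lower bound on the cost of backward sampling in particle smoothers for gradient diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a constant in the exponent, the worst case number of drift evaluations needed by the backward step of a particle smoother for a gradient diffusion. Let $d\ge 8$ be the dimension and $4\lambda$ the intensity of the Poisson estimator over one observation interval, with $\lambda/d$ larger than a universal constant. We consider the bootstrap filter with equal weights, $n$ time steps and $N$ particles, where $N$ lies in an explicit range between $n^6$ and $(\lambda/d)^{cd}$. The filter costs $O(\lambda d)$ evaluations per particle and step. We prove that every backward sampler with correct marginal laws and at most $(\lambda/d)^{cd}$ evaluations per particle and step reduces, for some drift and with high probability, to tracing ancestors. Its mean squared error for an additive functional is then at least $n^2/(3N)$, while exact backward draws give at most $3n/N$ in the same model. Conversely, $(C\lambda/d)^{d+1}$ evaluations on average suffice for an exact draw. The hard drifts have a large constant component, which does not affect the cost of the Poisson estimator.
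\end{abstract}

\section{Introduction}
This paper studies the cost of smoothing when the hidden state solves a stochastic differential equation (SDE) with unit diffusion coefficient and drift $\alpha=\nabla A$. The quantities of interest are posterior expectations of sums of $n$ terms along the hidden path, such as the score or the intermediate quantity of the EM algorithm. A particle filter with $N$ particles estimates them at no extra cost by following the ancestral lines. These lines coalesce, and the variance is typically of order $n^2/N$ \cite{pds}. The PaRIS algorithm \cite{ow} reduces it to order $n/N$ in mixing models. It replaces the ancestor of each particle by two or more draws from the backward kernel, obtained by the rejection method of \cite{dgmo}.

The backward kernel involves the transition density, which is unknown for an SDE. Gloaguen, Etienne and Le Corff \cite{gel} observed that rejection remains exact if the density is replaced by a bounded, positive and unbiased estimator. Their GRand PaRIS algorithm uses the generalized Poisson estimator (GPE) of \cite{fpr}, and it avoids the bias of the fixed lag smoother \cite{os}. Their discussion of complexity concerns the dependence on $N$. The dependence on the model is less favorable. If $\Lo\le(|\alpha|^2+\triangle A)/2\le\U$ and observations are $\Delta$ apart, the GPE contributes to the acceptance probability a factor which is only guaranteed to exceed $\rme^{-(\U-\Lo)\Delta}$. In forward simulation, the same factor is removed by splitting the time interval \cite{br}. It is natural to ask whether it can also be removed from the backward step.

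Several later methods replace rejection. They include pseudo-marginal Markov chain moves \cite{glo}, backward importance sampling \cite{meglo} and a formulation on path space \cite{yb}. The closest work is that of Dau and Chopin \cite{dc}. They show that pure rejection can have infinite expected running time. They also show that independence from the ancestor is unnecessary: a backward index only needs the correct marginal law and, under strong mixing, enough dispersion. This covers Metropolis moves started at the ancestor \cite{bg}, and couplings of forward simulations, which use no density at all. For general diffusions in fixed dimension, Blanchet, Jin and Liu \cite{bjl} recently obtained exact bridge samplers whose cost is polynomial in the horizon, with lower bounds that are linear in the horizon or in the number of sampled times. We are not aware of a lower bound which applies to all backward samplers for an SDE. Hardness of density estimation or of bridge sampling would not suffice, since a backward sampler needs neither and already holds one exact draw, the ancestor.

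In this paper, we prove such a bound (Theorem~\ref{th:main}). Write $4\lambda=(\U-\Lo)\Delta$, and assume that $d\ge8$, that $\lambda/d$ exceeds a constant and that $N$ satisfies \eqref{eq:range} below. For the bootstrap filter with equal weights, any sampler with correct marginal laws and at most $(\lambda/d)^{cd}$ drift evaluations per particle and step returns only ancestors, with high probability, in a model where exact PaRIS has error $O(n/N)$. A modification of the sampler of \cite{gel} matches the bound up to the constant in the exponent (Proposition~\ref{prop:upper}). Thus the exponential dependence on $(\U-\Lo)\Delta$ is unavoidable when $d$ is proportional to $\lambda$, and can be replaced by a polynomial when $d$ is fixed.

The proof builds a gradient diffusion which looks up an entry of a hidden table and then erases the address. Distinguishing equal from disjoint output laws of a sampler is the statistical difference problem of \cite{sv}, and our birthday argument is of the kind used in property testing \cite{gr}. One-way functions and codebooks have been used to prove hardness results for generative diffusion models \cite{gjppx,xp}. Bounds of a similar exponential form are known for sampling non-log-concave densities \cite{hz}; in our setting, sampling the model is easy.

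Section~\ref{sec:setting} defines the cost model and gives the upper bound. Section~\ref{sec:results} states the lower bound, and Section~\ref{sec:model} describes the diffusions on which it rests. The proofs are gathered in Appendix~\ref{sec:proofs}. Throughout, $C$ is a universal constant whose value may change, and distances between laws are in total variation.

\section{Backward sampling from evaluations of the drift}
\label{sec:setting}
Let $(X_t)_{t\ge0}$ solve, in $\R^d$,
\[
X_0\sim\chi,\qquad \rmd X_t=\nabla A(X_t)\,\rmd t+\rmd W_t ,
\]
and let $q$ be its transition density over a time $\Delta$. For $\bar\alpha\in\R^d$ and $\lambda>0$, let $\cA(d,\lambda,\bar\alpha)$ be the set of smooth potentials $A(x)=\langle\bar\alpha,x\rangle+\tilde A(x)$ such that, everywhere,
\begin{equation}
\label{eq:class}
\max\left\{|\nabla\tilde A|^2,\ |\triangle\tilde A|,\ |\langle\bar\alpha,\nabla\tilde A\rangle|\right\}\le\lambda/\Delta .
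\end{equation}
The function $\phi=(|\nabla A|^2+\triangle A)/2$ then lies between $\Lo=|\bar\alpha|^2/2-2\lambda/\Delta$ and $\U=|\bar\alpha|^2/2+2\lambda/\Delta$. These are models with bounded $\phi$, the simplest case treated in \cite{gel}, and $(\U-\Lo)\Delta=4\lambda$ whatever $\bar\alpha$. Brownian scaling changes $\Delta$ and $\bar\alpha$ but preserves $\lambda$, so we may fix $\Delta$ as convenient.

An algorithm knows $d,\lambda,\bar\alpha,\Delta$ and $\chi$. It learns about $A$ through \emph{calls}: a call at $x$ returns the values at $x$ of $A$ and of all its derivatives. The points may be chosen adaptively. Randomization and all other computations are free.

To isolate the backward step, we take constant observation likelihoods, so that the bootstrap filter has equal weights. The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\chi$. For $0\le k<n$ and independently for each $i$, the ancestor $I_{k+1}^i$ is uniform on $\{1,\dots,N\}$ and $\xi_{k+1}^i\sim q(\xi_k^{I_{k+1}^i},\cdot)$. Given all the particles, the ancestors are independent and $I_{k+1}^i$ has law
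\[
\Lambda_k^N(i,j)=\frac{q(\xi_k^j,\xi_{k+1}^i)}{\sum_{j'=1}^Nq(\xi_k^{j'},\xi_{k+1}^i)},\qquad 1\le j\le N .
\]
Given backward indices $J_k^{i,\ell}$, $1\le\ell\le\tilde N$, the expectation of $\sum_{k=1}^nh(X_{k\Delta})$ is estimated by
\begin{equation}
\label{eq:paris}
\widehat H_n=\frac1N\sum_{i=1}^N\tau_n^i,\qquad\tau_0^i=0,\qquad
\tau_{k+1}^i=h(\xi_{k+1}^i)+\frac1{\tilde N}\sum_{\ell=1}^{\tilde N}\tau_k^{J_k^{i,\ell}} .
\end{equation}
The draws are \emph{exact} if, given the particles and the ancestors, they are independent with laws $\Lambda_k^N(i,\cdot)$. This is the PaRIS algorithm, and it is what \cite[Lemma~1]{gel} implements. The choice $J_k^{i,\ell}=I_{k+1}^i$ is \emph{ancestor tracing}.

We consider arbitrary algorithms which output arrays $(\xi,I,J)$. Such an algorithm is \emph{$\varepsilon$-valid} if the following assumptions hold for every $A\in\cA(d,\lambda,\bar\alpha)$.
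\begin{itemize}
\item[\bf H1] The law of $(\xi,I)$ is within $\varepsilon$ of its law under the bootstrap filter.
\item[\bf H2] For all $k,i,\ell$, the law of $(\xi_k^{1:N},J_k^{i,\ell},\xi_{k+1}^i)$ is within $\varepsilon$ of the law of $(\xi_k^{1:N},I_{k+1}^i,\xi_{k+1}^i)$ under the bootstrap filter.
\end{itemize}
For $\varepsilon=0$, H2 is the marginal condition of \cite[Theorem~2.1]{dc}. It holds for exact draws, for ancestor tracing, for $\Lambda_k^N(i,\cdot)$-invariant moves started at the ancestor, and for the forward couplings of \cite{dc} with exact transitions. We require neither independence nor online operation. The algorithm generates the particles itself and may use everything it learns in doing so.

\subsection*{An exact sampler}
Let $\Delta=1$ and $\lambda\ge d$, and let $\varphi_t$ be the density of $\cN(0,tI)$. The estimator GPE-1 of \cite{fpr} over a time $t$ is
\[
\widehat q_t(x,x')=\varphi_t(x'-x)\,\rme^{A(x')-A(x)-\Lo t}\prod_j\frac{\U-\phi(\mathsf w_{T_j})}{\U-\Lo},
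\]
where $\mathsf w$ is a Brownian bridge from $x$ to $x'$ and $(T_j)$ is an independent Poisson process of rate $\U-\Lo$ on $[0,t]$. It is nonnegative and unbiased for the transition density over time $t$, and it uses $2+4\lambda t$ calls on average. Put $r=x'-x-t\bar\alpha$. By \eqref{eq:class}, $\tilde A(x')-\tilde A(x)\le\sqrt\lambda|r|+\lambda t$, so that
\[
\widehat q_t(x,x')\le\rho_t(x,x'):=\varphi_t(r)\exp\left(\sqrt\lambda\,|r|+3\lambda t\right)\le(2\pi t)^{-d/2}\rme^{7\lambda t/2}.
\]
For nearby points we simulate most of the interval and estimate only the last transition, as in \cite{ped,bjl}. Set $t_\star=d/\lambda$ and define an estimator $\widehat q_\star$ and its bound $\rho_\star$ as follows.
\begin{itemize}
\item If $|x'-x-\bar\alpha|\le6\sqrt\lambda$, draw $X_{1-t_\star}$ exactly from $X_0=x$, and set $\widehat q_\star(x,x')=\widehat q_{t_\star}(X_{1-t_\star},x')$ and $\rho_\star(x,x')=(2\pi t_\star)^{-d/2}\rme^{7d/2}$.
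\item Otherwise, set $\widehat q_\star(x,x')=\widehat q_1(x,x')$ and $\rho_\star(x,x')=\rho_1(x,x')$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Backward draw for a point $x'$ from weighted particles $(\xi^j,\omega^j)_{j=1}^N$}
\label{alg:exact}
\begin{algorithmic}
\REPEAT
\STATE Draw $J$ with probabilities proportional to $\omega^j\rho_\star(\xi^j,x')$, and $U$ uniform on $[0,1]$.
\STATE Compute a new copy of $\widehat q_\star(\xi^J,x')$.
\UNTIL{$U\rho_\star(\xi^J,x')\le\widehat q_\star(\xi^J,x')$}
\STATE Return $J$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:upper}
Let $\lambda\ge d\ge1$ and $A\in\cA(d,\lambda,\bar\alpha)$.
\begin{enumerate}[(i)]
\item For $t\le\Delta$, $X_t$ can be drawn exactly from any starting point with at most $C\lambda d$ calls on average.
\item For every $x'$, Algorithm~\ref{alg:exact} returns $j$ with probability proportional to $\omega^jq(\xi^j,x')$. If $x'$ is drawn from the mixture proportional to $\sum_j\omega^jq(\xi^j,\cdot)$, the mean number of calls is at most $(C\lambda/d)^{d+1}$, whatever the particles and weights.
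\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}
The proposition counts calls only. Forming the proposal probabilities needs no call, but takes $O(Nd)$ arithmetic operations if done directly.

\section{Complexity results}
\label{sec:results}
Let $S$ be the proportion of the $nN\tilde N$ backward indices for which $J_k^{i,\ell}\ne I_{k+1}^i$.

\begin{theorem}
\label{th:main}
There are universal constants $c,C_0,N_0>0$ with the following property. Let $d\ge8$, $\lambda\ge C_0d$ and $\B=(\lambda/d)^{cd}$. There exist $\bar\alpha$, an initial law $\chi$ and a function $h$ with $|h|\le1$, such that the following holds whenever $n\ge1$, $1\le\tilde N\le N$ and
\begin{equation}
\label{eq:range}
N_0\,n^6\exp\left(d\,\rme^{-(\lambda/d)^c}\right)\le N\le\B .
\end{equation}
Consider any $\varepsilon$-valid algorithm which makes at most $nN\B$ calls on average for every potential in $\cA(d,\lambda,\bar\alpha)$. Then there is a potential in this class for which all of the following hold.
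\begin{enumerate}[(i)]
\item An exact backward draw differs from the ancestor with probability at least $1-N^{-1/3}$. With two exact draws per particle, $\widehat H_n$ has mean squared error at most $3n/N$.
\item The algorithm satisfies $\E[S]\le3\varepsilon+\B^{-5}$.
\item If $\varepsilon=0$, the algorithm coincides with ancestor tracing with probability at least $1-N^{-2}$, and its estimator $\widehat H_n$ has mean squared error at least $n^2/(3N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

When $\lambda\ge d(\log d)^{1/c}$, the left side of \eqref{eq:range} is at most $\rme N_0n^6$. In all cases, enlarging $C_0$ ensures that $N_0\rme^d\le\B^{1/2}/2$, so every horizon $n\le\B^{1/12}$ is admissible for some $N$. For $d$ larger than a universal constant, $\B$ exceeds the cost $C\lambda d$ of a forward transition. The budget then pays for the filter, and the obstacle lies in the backward step.

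By Proposition~\ref{prop:upper}, a budget of $(\lambda/d)^{Cd}$ per particle and step pays for two exact draws. In the range \eqref{eq:range}, the worst case cost of valid backward sampling without degeneracy is therefore $(\lambda/d)^{\Theta(d)}$. For $d=\lfloor\lambda/C_0\rfloor$ this is $\exp\{\Theta((\U-\Lo)\Delta)\}$. The proof gives $c=1/40000$, which we have not tried to improve; the theorem concerns growth rates.

\section{The look-up model}
\label{sec:model}
Each particle carries a label. During one time step it draws a random key, reads a new label in a table indexed by the old label and the key, and then erases the old label and the key. If every row of the table contains all labels in similar proportions, a child says little about its parent and PaRIS is stable. If every row contains only a small random set of labels, the child determines its parent and a valid sampler has no choice. Reading a few entries does not distinguish the two cases.

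\subsection*{Keys and labels}
Take $\Delta=4$ and set
\begin{gather*}
m=\lfloor(d-2)/6\rfloor,\qquad\theta=\lfloor(\lambda/d)^{1/41}\rfloor,\qquad M=\theta^m,\qquad\delta=M^{-2},\\
a=\theta\sqrt m,\qquad R=\theta^{10}a,\qquad\Gamma=\exp(m\rme^{-\theta}).
\end{gather*}
By the choice of $C_0$, $\theta$ exceeds any universal constant needed below. All estimates are uniform in $m\ge1$. Since $\theta\ge(\lambda/d)^{1/42}$ and $d/13\le m\le d/6$, condition \eqref{eq:range} with $c=1/40000$ gives
\begin{equation}
\label{eq:sizes}
N_0(n\Gamma)^6\le N\le\B\le M^{1/60}.
\end{equation}

Choose a prime $p\in[4\theta^8,8\theta^8]$, and a linear code in $\mathbb F_p^m$ which is maximal among those with Hamming distance at least $m/2$. By maximality, every word is within distance $m/2$ of the code. The code therefore has at least $p^m/(2^mp^{m/2})\ge M^4$ elements (the Gilbert--Varshamov argument). Let $\cK$ be its image in $\mathbb C^m=\R^{2m}$ under $x\mapsto Rm^{-1/2}(\rme^{2\pi\mathrm ix_j/p})_{j\le m}$. The elements of $\cK$ are the \emph{keys}. They have norm $R$ and mutual distances at least $2R/p\ge\theta a$. Translations by codewords induce a group of orthogonal maps which acts transitively on $\cK$.

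Fix a subset $\cE\subset\cK$ of $M^3$ \emph{labels}. A \emph{table} is a map $f:\cE\times\cK\to\cE$. It is \emph{balanced} if
\[
\#\{b\in\cK:f(e,b)=e'\}\le2|\cK|/|\cE|\qquad\text{for all }e,e'\in\cE .
\]

\subsection*{The potential}
We use the following smooth functions.
\begin{itemize}
\item $\beta$ is a fixed probability density with compact support in $(0,1/2)$.
\item $\gamma:\R\to[0,1]$ is supported in $[1,2]$ and equals $1$ on $[1+t_0,2-t_0]$, where $t_0=a/R$. It satisfies $|\gamma'|\le C/t_0$.
\item $G:\R\to\R$ is odd, equals the identity on $[0,4R^2]$ and is constant on $[8R^2,\infty)$. It satisfies $0\le G'\le1$ and $|G''|\le C/R^2$.
\item $\psi(x)=\psi_0(|x|/(\theta a))$ on $\R^{2m}$, where $\psi_0$ is fixed, takes values in $[0,1]$, equals $1$ on $[0,1/8]$ and vanishes on $[1/4,\infty)$.
\item $F(z)=\log\sum_{b\in\cK}\rme^{\langle b,z\rangle}$.
\end{itemize}
For $y=(z,u,w)\in(\R^{2m})^3$ and $0\le t\le4$, define
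\begin{align*}
V_f(t,y)={}&-\theta\beta(t)\left\{G(|z|^2/2)+G(|w|^2/2)\right\}+\gamma(t)\,G(F(z))\\
&+\beta(t-2)\sum_{e\in\cE,\,b\in\cK}\psi(u-e)\,\psi(z-b)\,G(\langle f(e,b),w\rangle)\\
&-\theta\beta(t-3)\left\{G(|z|^2/2)+G(|u|^2/2)\right\}.
\end{align*}
The block $u$ holds the old label. The four terms act in turn: they clear $z$ and $w$, move $z$ to a random key, write the new label in $w$, and clear $z$ and $u$. Extend $V_f$ to $t\in\R$ by $V_f(t+4,z,u,w)=V_f(t,z,w,u)$, so that $u$ and $w$ exchange roles at each step.

The full state is $x=(s,v,y)\in\R\times\R^{d-6m-1}\times\R^{6m}$, where $v$ has between one and six coordinates. For a large constant $K$, set
\[
A_f(x)=Ks+V_f(s/K,y)-\sum_j\log\cosh(av_j),\qquad\bar\alpha=(K,0,\dots,0).
\]
The coordinate $s$ is a clock which makes the equation autonomous. Each $v_j$ is a rapidly mixing diffusion with invariant density $\varpi(r)=(a/2)\cosh^{-2}(ar)$. Under $\chi$, we take $s=0$, $z=w=0$, $u$ uniform on $\cE$ and $v_j\sim\varpi$, independently. Finally $h(x)=\operatorname{sign}(v_1)$, so the expectation to be estimated is $0$.

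\begin{lemma}
\label{lem:class}
For $K$ large enough, $A_f\in\cA(d,\lambda,\bar\alpha)$ for every table $f$. The answer to a call at $x$ depends on at most one entry of $f$, whose position is determined by $x$.
\end{lemma}

Consider the equation
\begin{equation}
\label{eq:timedep}
\rmd y_t=\nabla_yV_f(t,y_t)\,\rmd t+\rmd W_t .
\end{equation}
The \emph{reference chain} starts from $\chi$ and has three independent components. The clock is a random walk with $\cN(4K,4)$ increments, the coordinates of $v$ are redrawn from $\varpi$ at each step, and $y$ is the solution of \eqref{eq:timedep} at times $4k$. Its bootstrap filter is the \emph{reference filter}. In both models we exchange the names of $u$ and $w$ at odd steps. A step of the $y$ component is then always $y_0\mapsto(z_4,w_4,u_4)$.

\begin{lemma}
\label{lem:reference}
For $K$ large enough, depending only on $d$ and $\lambda$, the following holds for all $f$ and all $n,N$ satisfying \eqref{eq:sizes}. The laws of $(\xi,I)$ under the filter for $A_f$ and under the reference filter are within $1/M$. If each filter is completed with two exact draws per particle from its own backward kernel, the laws of $(\xi,I,J)$ are within $5/M$.
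\end{lemma}

Say that $y=(z,u,w)$ \emph{carries the label} $e$ if $|z|$, $|w|$ and $|u-e|$ are at most $10a$. A state carries at most one label. Given $y_0$ and a label $e$, define the \emph{simplified step} $(\tilde y_t)_{0\le t\le4}$ by making two changes in \eqref{eq:timedep}, with the same Brownian motion. First, $G$ is replaced by the identity. Second, the drift on $[2,3]$ is replaced by $(0,0,\beta(t-2)f(e,\hat b))$, where $\hat b$ is the key nearest to $\tilde z_2$. The path $\tilde z$ and the key $\hat b$ depend only on $z_0$ and on the noise, and not on $e$ or $f$.

\begin{lemma}
\label{lem:step}
\begin{enumerate}[(i)]
\item If $y_0$ carries $e$, there is an event $\Omega$ of probability at least $1-\delta$ on which $y=\tilde y$ on $[0,4]$ and $(z_4,w_4,u_4)$ carries $f(e,\hat b)$.
\item If $|z_0|\le10a$, then $\PP(\hat b=b)\le1/M$ for every key $b$.
\item There is a probability density $\bar p$, which does not depend on $y_0,e,f$, with the following property. If $y_0$ carries $e$ and $f$ is balanced, the law of $(z_4,w_4,u_4)$ restricted to $\Omega$ has a density $q^\circ$ with $\int(q^\circ)^2/\bar p\le2\Gamma$.
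\end{enumerate}
\end{lemma}

\subsection*{Balanced and sparse tables}
\begin{proposition}
\label{prop:balanced}
Assume \eqref{eq:sizes}. If $f$ is balanced, statement (i) of Theorem~\ref{th:main} holds for $A_f$. For every $f$, ancestor tracing has mean squared error at least $2n^2/(5N)$.
\end{proposition}

A \emph{uniform table} has independent entries, uniform on $\cE$. A \emph{sparse table} is generated as follows. Each label $e$ receives a list $L(e,1),\dots,L(e,M)$ of uniform labels. Each pair $(e,b)$ receives a uniform position $r(e,b)\in\{1,\dots,M\}$. All these variables are independent, and $f(e,b)=L(e,r(e,b))$.

\begin{proposition}
\label{prop:sparse}
Assume \eqref{eq:sizes} and run the bootstrap filter for $A_f$, where $f$ is a sparse table. For every $k<n$ there is a function $\Pi_k$ such that, for every $i$,
\[
\PP\left(\Pi_k(L,\xi_k^{1:N},\xi_{k+1}^i)\ne I_{k+1}^i\right)\le M^{-1/2}.
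\]
The probability is over both the table and the filter.
\end{proposition}

\section{Conclusions}
This paper shows that the cost of the backward step of \cite{gel} is not only an effect of rejection or of the Poisson estimator. For gradient diffusions with bounded $\phi$, in the regime of Theorem~\ref{th:main}, a particle can be propagated with $O(\lambda d)$ drift evaluations, while finding a second valid parent for it takes $(\lambda/d)^{\Theta(d)}$ in the worst case. Markov chain moves and couplings can keep a low cost, but in some models they then lose the improvement from $n^2/N$ to $n/N$.

The lower bound is an oracle bound for algorithms which are valid on the whole class, and it uses a large constant drift in one coordinate. It does not cover $N>\B$ or filters with other proposals, and it does not exclude efficient samplers for structured drifts. It also does not apply to smoothers which are not of the form \eqref{eq:paris} with valid indices, such as the fixed lag smoother.

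\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
(i) Split the interval into at most $\lambda d+1$ steps of length $t\le1/(\lambda d)$. In each step, propose $x'$ from the density proportional to $\rho_t(x,\cdot)$ and accept it with probability $\widehat q_t(x,x')/\rho_t(x,x')$. By unbiasedness, the accepted point has the transition law. With $Z\sim\cN(0,I_d)$, the mean number of trials is
\[
\int\rho_t(x,x')\,\rmd x'\le\rme^3\,\E\,\rme^{|Z|/\sqrt d}\le\rme^4\,\E\,\rme^{|Z|^2/(4d)}\le C .
\]
Each trial uses at most $6$ calls on average, and Wald's identity gives (i).

(ii) By the Chapman--Kolmogorov equation, $\widehat q_\star$ is unbiased for $q$. Moreover $0\le\widehat q_\star\le\rho_\star$. A trial thus proposes and accepts $j$ with probability $\omega^jq(\xi^j,x')/\sum_{j'}\omega^{j'}\rho_\star(\xi^{j'},x')$, which gives the law of the output. The mean number of trials given $x'$ is $\sum_j\omega^j\rho_\star(\xi^j,x')/\sum_j\omega^jq(\xi^j,x')$. Its average over the mixture is $\int\rho_\star(x,x')\,\rmd x'$, which does not depend on $x$.

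A ball of radius $6\sqrt\lambda$ has volume at most $(72\pi\rme\lambda/d)^{d/2}$. For $|r|>6\sqrt\lambda$ we have $\sqrt\lambda|r|+3\lambda\le|r|^2/4$. Hence
\[
\int\rho_\star(x,x')\,\rmd x'\le(6\rme^4\lambda/d)^d+2^{d/2}.
\]
By (i), a trial uses on average at most $C\lambda d\le C4^d\lambda/d$ calls. Wald's identity concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
The vector $\nabla F$ is a convex combination of keys and $\triangle\rme^F=R^2\rme^F$. Thus $|\nabla F|\le R$ and $0\le\triangle F\le R^2$. We also have $|G|\le8R^2$, $|\nabla\psi|\le C/(\theta a)$ and $|\triangle\psi|\le Cm/(\theta a)^2\le C$. The function $G(|z|^2/2)$ has gradient bounded by $CR$ and Laplacian bounded by $Cm$.

The functions $(u,z)\mapsto\psi(u-e)\psi(z-b)$ have disjoint closed supports, so near any point at most one term of the sum in $V_f$ is nonzero. This proves the second assertion. The three factors of that term depend on different blocks, so its Laplacian has no cross terms. It follows that
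\begin{gather*}
|\nabla_yV_f|^2\le C\left(\theta^2R^2+R^4/(\theta a)^2\right)\le C\theta^{40}m,\\
|\triangle_yV_f|\le C(\theta m+R^2)\le C\theta^{22}m,\qquad
|\partial_tV_f|\le CR^2(\theta+1/t_0)\le C\theta^{32}m .
\end{gather*}
For $\tilde A=A_f-Ks$, we have $\langle\bar\alpha,\nabla\tilde A\rangle=\partial_tV_f$. The block $v$ contributes at most $6a^2$ to $|\nabla\tilde A|^2$ and to $|\triangle\tilde A|$. The contributions of $s$ are $(\partial_tV_f)^2/K^2$ and $\partial_t^2V_f/K^2$, which tend to zero uniformly as $K\to\infty$. The left side of \eqref{eq:class} is therefore at most $C\theta^{40}m\le\theta^{41}d/4\le\lambda/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reference}]
The ancestors have the same law in both filters, so we condition on them. The trajectories then form a forest of $nN$ segments of duration $4$, and $v$ is independent of $(s,y)$ in both models.

Under the reference dynamics, $s_t=Kt+W_t^0$ along each lineage, for a Brownian motion $W^0$. The two drifts of $s$ differ by at most $\|\partial_tV_f\|_\infty/K$, and those of $y$ by at most $\|\partial_t\nabla_yV_f\|_\infty|W_t^0|/K$. By Girsanov's theorem, the relative entropy of the reference law of the $(s,y)$ forest with respect to its law under $A_f$ is at most
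\[
2nN\left(\|\partial_tV_f\|_\infty^2+4n\|\partial_t\nabla_yV_f\|_\infty^2\right)/K^2 .
\]
There are finitely many choices of $f,n,N$. By Pinsker's inequality, the distance between these laws is at most $\delta$ for $K$ large.

Now consider one coordinate of $v$. Start two copies $v,v'$ from independent draws of $\varpi$, and drive them by the same noise on $[0,3]$, which preserves their order. By It\^o's formula, $\rme^{a^2t/2}\sinh(av_t)$ is a martingale, and $\int|\sinh(ar)|\varpi(r)\,\rmd r=1$. Hence
\[
a\,\E|v_3-v_3'|\le\E|\sinh(av_3)-\sinh(av_3')|\le2\rme^{-3a^2/2}.
\]
On $[3,4]$, use opposite noises until the copies meet. The drift is decreasing, so their distance is dominated by $|v_3-v_3'|$ plus twice a Brownian motion. They fail to meet with probability at most $\E|v_3-v_3'|\le\delta$. Thus the transition law from a $\varpi$-distributed point is on average within $\delta$ of $\varpi$. Coupling the segments one at a time, the distance between the two filters is at most $(1+6nN)\delta\le1/M$.

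For the second assertion, recall that in either filter the arrays $(J_k^{i,1})_{k,i}$ and $(J_k^{i,2})_{k,i}$ are independent draws from the conditional law of the whole array $I$ given $\xi$. By the triangle inequality, the two conditional laws of $I$ given $\xi$ are on average within $2/M$. Each array of draws therefore adds at most $2/M$ to the distance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
(i) Let $\Omega_1$ be the event that all increments of the $6m$-dimensional Brownian motion on $[0,4]$ have norm at most $a$. Doob's inequality for $\exp(|W_t|^2/16)$ gives
\[
\PP(\Omega_1^c)\le\PP\Big(\sup_{t\le4}|W_t|>a/2\Big)\le8^m\rme^{-a^2/64}\le\delta/2 .
\]
On $[1+t_0,2-t_0]$, the drift of $\tilde z$ is $\nabla F$. Since $|\nabla F|^2+\triangle F=R^2$, a diffusion $\zeta$ with this drift has, over a time $t$, the density
\[
\rme^{F(\zeta_t)-F(\zeta_0)-R^2t/2}=\sum_{b\in\cK}\rme^{\langle b,\zeta_0\rangle-F(\zeta_0)}\,\rme^{\langle b,\zeta_t-\zeta_0\rangle-|b|^2t/2}
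\]
with respect to Wiener measure. It is thus a mixture of Brownian motions with constant drifts $b\in\cK$, a classical observation (see \cite{rp}). Let $\Omega_2$ be the event that, for some key $b$,
\[
|\tilde z_t-\tilde z_{1+t_0}-(t-1-t_0)b|\le a\qquad\text{for all }t\in[1+t_0,2-t_0].
\]
The same Brownian estimate gives $\PP(\Omega_2^c)\le\delta/2$. Set $\Omega=\Omega_1\cap\Omega_2$, and work on this event.

During a clearing phase, the blocks concerned solve a linear equation. By the end of the phase their initial values are multiplied by $\rme^{-\theta}$. By integration by parts, the stochastic term is at all times a convex combination of Brownian increments, so its norm is at most $a$. Hence $|\tilde z_1|,|\tilde w_1|\le2a$.

On each of $[1,1+t_0]$ and $[2-t_0,2]$, $\tilde z$ moves by at most $Rt_0+a=2a$. Therefore $|\tilde z_2-b|\le9a$ and $\hat b=b$. On $[2,3]$ we have $|\tilde z_t-b|\le10a$ and $|\tilde u_t-e|\le11a$, both less than $\theta a/8$. All blocks have norm at most $2R$ throughout $[0,4]$. As $\log|\cK|\le m\log p\le R^2$, all arguments of $G$ lie in $[-3R^2,3R^2]$.

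It follows that, along $\tilde y$, the simplified drift equals $\nabla_yV_f$. The noise is additive and $\nabla_yV_f$ is Lipschitz, so $y=\tilde y$ on $\Omega$ by uniqueness for the integral equation. Finally, $|w_4-f(e,b)|\le3a$ and $|z_4|,|u_4|\le2R\rme^{-\theta}+a\le2a$.

(ii) Write $D(P\|Q)=\int(\rmd P/\rmd Q)^2\,\rmd Q$. This quantity is convex in $P$, and it does not increase when the same Markov kernel is applied to $P$ and $Q$. A clearing phase of the simplified step maps a pair of blocks $x$ to the law $\cN(\rme^{-\theta}x,\sigma^2I)$. Here $\sigma^2\ge1/2$, because $\beta$ vanishes on $[1/2,1]$. If both blocks have norm at most $2R$, then
\begin{equation}
\label{eq:chi}
D\left(\cN(\rme^{-\theta}x,\sigma^2I)\,\middle\|\,\cN(0,\sigma^2I)\right)=\exp(\rme^{-2\theta}|x|^2/\sigma^2)\le\exp(16R^2\rme^{-2\theta})\le\Gamma^{1/2}.
\end{equation}
The same bound holds for a single block. If $\tilde z_1$ had law $\cN(0,\sigma^2I)$, the law of $\tilde z_2$ would be invariant under the group acting on $\cK$, since $F$ is invariant. Ties having probability zero, $\hat b$ would be uniform. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, $\PP(\hat b=b)\le(\Gamma^{1/2}/|\cK|)^{1/2}\le1/M$.

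(iii) The block $\tilde w_4$ is the sum of $\tilde w_1$, $f(e,\hat b)$ and an independent $\cN(0,3I)$ variable. Let $\bar p_w$ be the average of the densities of $\cN(e',(\sigma^2+3)I)$ over $e'\in\cE$. If $(\tilde z_1,\tilde w_1)$ had law $\cN(0,\sigma^2I)$, then $\hat b$ would be uniform and independent of $\tilde w_1$. As $f$ is balanced, $\tilde w_4$ would have a density at most $2\bar p_w$. By \eqref{eq:chi}, its actual density $q_w$ satisfies $\int q_w^2/\bar p_w\le2\Gamma^{1/2}$.

Let $\Omega'=\{|\tilde z_3|\le2R,\ |\tilde u_3|\le2R\}$, which contains $\Omega$. Restricted to $\Omega'$, the law of $\tilde w_4$ has a density at most $q_w$. Given $\Omega'$ and $\tilde w_4$, the law of $(\tilde z_4,\tilde u_4)$ is a mixture of Gaussian laws satisfying \eqref{eq:chi}, because the noise of these two blocks on $[3,4]$ is independent of the conditioning. Take for $\bar p$ the product of $\bar p_w$ and of $\cN(0,\sigma^2I)$ for the other two blocks. By convexity, the density $q'$ of the output restricted to $\Omega'$ satisfies $\int(q')^2/\bar p\le2\Gamma^{1/2}\Gamma^{1/2}$. Since $q^\circ\le q'$, the claim follows.
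\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balanced}]
We first work with the reference filter, whose transition density is denoted by $q$ in this proof. Let $f$ be balanced and let the draws be exact, with $\tilde N=2$.

\emph{Probability of drawing the ancestor.} We have
\[
\kappa_k:=\PP(J_k^{1,1}=I_{k+1}^1)=\E\sum_j\Lambda_k^N(1,j)^2\le\E\max_j\Lambda_k^N(1,j)=\frac1N\,\E\int\max_jq(\xi_k^j,x)\,\rmd x .
\]
If particle $j$ carries a label, let $q_j^\circ$ be the density given by Lemma~\ref{lem:step}(iii); otherwise put $q_j^\circ=0$. The transition density of its $y$ component is $q_j^\circ$ plus a nonnegative remainder. By Lemma~\ref{lem:step}(i), applied along the lineage of the particle, the remainder has expected mass at most $(k+1)\delta\le n\delta$. By the Cauchy--Schwarz inequality,
\[
\int\max_jq_j^\circ\le\int\Big(\sum_j(q_j^\circ)^2\Big)^{1/2}\le\Big(\sum_j\int(q_j^\circ)^2/\bar p\Big)^{1/2}\le\sqrt{2N\Gamma}.
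\]
For the clock, $\int\max_j\varphi_4(s-s_k^j-4K)\,\rmd s\le1+\max_js_k^j-\min_js_k^j$. Each $s_k^j$ has law $\cN(4Kk,4k)$, so the right side has expectation at most $1+2\sqrt{8n\log N}$. With \eqref{eq:sizes} and $N_0$ large,
\begin{equation}
\label{eq:kappa}
\kappa_k\le C\sqrt{n\Gamma\log N/N}+n\delta\le\kappa:=N^{-1/3}/2 .
\end{equation}

\emph{Mean squared error.} Define a backward walk by drawing $i_n$ uniformly and setting $i_k=J_k^{i_{k+1},\ell_k}$, where the $\ell_k$ are independent and uniform on $\{1,2\}$. Then $\widehat H_n$ is the conditional mean of $\sum_{k=1}^nh(\xi_k^{i_k})$ given $(\xi,J)$. In the reference filter the $h(\xi_k^i)$ are independent symmetric signs, independent of $J$. With a second walk $(i_k')$ using independent choices on the same array,
\begin{equation}
\label{eq:mse}
\E[\widehat H_n^2]=\sum_{k=1}^n\PP(i_k=i_k').
\end{equation}
Let $\mathcal F_k$ be generated by the particles up to time $k$ and by $J_0,\dots,J_{k-1}$. Given $\mathcal F_k$, the triples $(\xi_{k+1}^i,J_k^{i,1},J_k^{i,2})$, $1\le i\le N$, are independent, and each $J_k^{i,\ell}$ is uniform. Backward induction on $k$ gives two facts. First, $i_k$ is uniform and independent of $\mathcal F_k$, and this remains true for a walk started uniformly at any time $l\ge k$. Second, for all $j,j'$,
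\[
\PP\left(i_l\ne i_l'\text{ for all }l>k,\ i_k=j,\ i_k'=j'\,\middle|\,\mathcal F_k\right)=(1-1/N)^{n-k}N^{-2}.
\]
Decomposing according to the largest time $l$ at which the walks coincide, we get
\[
\PP(i_k=i_k')\le\frac1N\sum_{l=k}^np_{l,k},
\]
where $p_{l,k}$ is the probability that two walks started from the same uniform index at time $l$ coincide at time $k$.

Such walks make the same choice in $\{1,2\}$ at every step with probability $2^{-(l-k)}$. Otherwise, they can coincide at time $k$ only if, at some step $t\in\{k,\dots,l-1\}$, they use two different draws of the array $J_t$ which take the same value. Condition on all particles, on the draws of later steps and on the choices of the walks. This event then has probability at most
\[
\sum_j\Lambda_t^N(i_{t+1},j)\Lambda_t^N(i'_{t+1},j)\le\frac12\sum_j\left\{\Lambda_t^N(i_{t+1},j)^2+\Lambda_t^N(i'_{t+1},j)^2\right\}.
\]
By the first fact, the right side has expectation $\kappa_t$. Hence $p_{l,k}\le2^{-(l-k)}+(l-k)\kappa$. Since $n^2\le N^{1/3}$, equations \eqref{eq:kappa} and \eqref{eq:mse} give
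\[
\E[\widehat H_n^2]\le\frac nN\left(2+\frac{n^2\kappa}2\right)\le\frac{9n}{4N}.
\]
For ancestor tracing and any $f$, \eqref{eq:mse} also holds and gives
\[
\E[\widehat H_n^2]=\sum_{j=1}^n\left\{1-(1-1/N)^j\right\}\ge\frac{n^2}{2N}\left(1-\frac nN\right).
\]

\emph{Return to $A_f$.} Since $|\widehat H_n|\le n$, Lemma~\ref{lem:reference} shows that passing to the filter for $A_f$ changes $\kappa_k$ by at most $5/M$ and the second moments by at most $5n^2/M$. All the claims follow from \eqref{eq:sizes}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Define $\Pi_k$ as the smallest $j$ such that $\xi_k^j$ carries a label whose list contains the label carried by $\xi_{k+1}^i$, and as $1$ if there is no such $j$.

Run the reference filter together with a simplified filter which has the same initial states, ancestors and noises. Each simplified particle is assigned a label: its block $u$ at time $0$, and afterwards $f(e,\hat b)$, where $e$ is the label of its parent and $\hat b$ is the key of its own simplified step. By Lemma~\ref{lem:step}(i), outside an event of probability $nN\delta$, the two filters coincide and every particle carries its assigned label. We exclude three further events.

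First, consider two particles born after time $0$. Conditioning on everything generated before the later one, Lemma~\ref{lem:step}(ii) bounds by $1/M$ the probability that they have the same key while their parents satisfy $|z|\le10a$. So the $nN$ keys are distinct outside a further event of probability $(nN)^2/(2M)$.

The ancestors and keys of the simplified filter are independent of $(L,r)$ and of the initial labels. Condition on ancestors and distinct keys, and generate the labels one at a time in order of birth. Reveal $r(e,b)$ when it is used, and the whole list of $e$ when $e$ first appears at a time less than $n$. Since the keys are distinct, the $nN$ positions revealed are independent and uniform. The second excluded event is that two of them coincide, which has probability at most $(nN)^2/(2M)$.

The initial labels and the revealed list entries form a sequence of at most $2MnN$ independent uniform elements of $\cE$. The third excluded event is that two of them coincide, which has probability at most $(2MnN)^2/(2M^3)=2(nN)^2/M$.

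Outside these events, all particles have distinct labels and the revealed lists are disjoint. The label of a child then belongs to the list of its parent and to no other revealed list, so $\Pi_k$ returns the ancestor. By Lemma~\ref{lem:reference} and \eqref{eq:sizes}, the probability of error under $A_f$ is at most
\[
nN\delta+3(nN)^2/M+1/M\le M^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\bar\alpha,\chi,h$ from Section~\ref{sec:model}, with $K$ as in Lemmas~\ref{lem:class} and~\ref{lem:reference}. Run the algorithm on $A_f$. Write $\E_{\rm sp}$ and $\E_{\rm un}$ for expectations when $f$ is sparse and uniform, respectively.

Apply H1 and H2 for each value of $(L,r)$ and average. By Proposition~\ref{prop:sparse}, each of $I_{k+1}^i$ and $J_k^{i,\ell}$ differs from $\Pi_k(L,\xi_k^{1:N},\xi_{k+1}^i)$ with probability at most $\varepsilon+M^{-1/2}$. Thus
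\[
\E_{\rm sp}[S]\le2\varepsilon+2M^{-1/2}.
\]
Let $S'=S$ if the algorithm stops after at most $M^{1/3}$ calls, and $S'=1$ otherwise. The mean number of calls is at most $\B^3\le M^{1/20}$, so Markov's inequality gives $\E_{\rm sp}[S']\le\E_{\rm sp}[S]+M^{1/20-1/3}$.

By Lemma~\ref{lem:class}, $S'$ is determined by the internal randomness of the algorithm and by at most $M^{1/3}$ distinct entries of $f$, read adaptively. For a uniform table, the values read are independent and uniform. For a sparse table, each new entry has a fresh uniform position $r(e,b)$. If this position differs from all previous ones, the value read is a list element not seen before, so it is uniform and independent of the past. The two executions can therefore be coupled until a position repeats, which has probability at most $M^{2/3}/M$. Since $S\le S'\le1$,
\[
\E_{\rm un}[S]\le2\varepsilon+2M^{-1/2}+M^{-17/60}+M^{-1/3}\le2\varepsilon+\tfrac23M^{-1/4}.
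\]

In a uniform table, each count in the definition of balance is binomial with mean $|\cK|/|\cE|\ge M$. By Chernoff's bound, the table is unbalanced with probability at most $M^6\rme^{-M/3}\le1/3$. Consequently there is a balanced table $f$ for which
\[
\E[S]\le\tfrac32\E_{\rm un}[S]\le3\varepsilon+M^{-1/4}\le3\varepsilon+\B^{-5}.
\]
For this table (ii) holds, and (i) follows from Proposition~\ref{prop:balanced}.

If $\varepsilon=0$, then $\PP(S>0)\le nN\tilde N\,\E[S]\le N^{-2}$. On $\{S=0\}$, the estimator equals the one obtained by ancestor tracing, which is bounded by $n$. By H1 and Proposition~\ref{prop:balanced}, the mean squared error is at least $2n^2/(5N)-n^2/N^2\ge n^2/(3N)$. This proves (iii).
\end{proof}

\end{document}
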